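\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{observation}[equation]{Observation}
\newtheorem{definition}[equation]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{A Square-Root Law for Smoothed Matroid Intersection\\ Prophet Inequalities with Bernoulli Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prophet inequalities for the intersection of $q$ matroids after a small random perturbation: each element is released from each matroid independently with probability $\delta$, for the gambler and the prophet alike. Without perturbation, the lower bound for Bernoulli values has been raised from $\Omega(\sqrt q)$~\cite{KW} to $q^{1/2+\Omega(1/\log\log q)}$~\cite{SVW} and then to $q^{1-o(1)}$~\cite{FPT}.

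We show that no improvement on $\sqrt q$ for Bernoulli values survives inverse-polynomial noise. For independent Bernoulli values and $\exp(-q^{1/140})\le\delta\le 1/2$, the worst-case ratio of the prophet's expected reward to the gambler's is
\[
\Theta\left(\sqrt{q\log(1/\delta)/\log q}\right).
\]
The upper bound holds for arbitrary matroids and all $0<\delta\le1/2$. For values in $\{0\}\cup[1,V]$ and $\delta=q^{-c}$ with a constant $c\ge2$, the ratio is $\min\{q,\sqrt{q\log(2V)}\}$ up to a factor $O(\log^{3/2}q)$.
\end{abstract}

\section{Introduction}

A gambler is shown independent nonnegative values $X_1,\dots,X_n$, one after another. She knows their distributions, and must keep or discard each element before seeing the next. The elements she keeps must be independent in each of $q$ given matroids, and she earns the sum of their values. She is compared with a prophet, who obeys the same constraints but sees all values at the start.

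For one matroid, the prophet's expected reward is at most twice the gambler's, and for $q$ matroids the ratio is $O(q)$~\cite{KW,FSZ}. For Bernoulli values, successive lower bounds have all used one set system. It has $g^g$ disjoint cliques of size $g$, a set is feasible if it lies inside one clique, and the ratio is $\Omega(g)$. Writing this system with $g^2$ matroids gives the $\Omega(\sqrt q)$ bound of Kleinberg and Weinberg~\cite{KW}. Saxena, Velusamy and Weinberg~\cite{SVW} reduced the number of matroids to $g^{2-\Omega(1/\log\log g)}$. Fotakis, Platanos and Tolias~\cite{FPT} reduced it to $g^{1+o(1)}$, so that the ratio is $q^{1-o(1)}$.

These representations define the same feasible sets, but a shorter one enforces a typical conflict fewer times. This suggests a question that, to our knowledge, has not been asked:
\begin{center}
\emph{How much of the hardness remains if the matroids are slightly perturbed?}
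\end{center}

We use the following perturbation. For each element and each matroid, independently with probability $\delta$, the element is \emph{released} from the matroid, which then ignores it. If elements are buyers who want bundles of $q$ items, this says that a buyer occasionally turns out not to need one of the items. The result is again an intersection of $q$ matroids, and both players face it. Let $\alpha_\delta(q)$ be the supremum of the ratio of their expected rewards, over all choices of $q$ matroids and of independent Bernoulli values.

\begin{theorem}\label{thm:main}
Let $q$ be sufficiently large, let $0<\delta\le1/2$, and write $\delta=q^{-c}$. The following hold with absolute implied constants.
\begin{enumerate}
\item[(a)] $\alpha_\delta(q)=O(\sqrt{cq})$.
\item[(b)] If $\delta\ge\exp(-q^{1/140})$, then $\alpha_\delta(q)=\Omega(\sqrt{cq})$.
\item[(c)] If $\delta\ge q^{-q}$, then $\alpha_\delta(q)\ge\sqrt{cq}\cdot e^{-O(\sqrt{\log q})}$.
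\end{enumerate}
The lower bounds use partition matroids and i.i.d.\ Bernoulli values, and hold for every arrival order.
\end{theorem}

For example, noise of rate $q^{-100}$ touches a given element with probability at most $q^{-99}$. It nevertheless lowers the worst-case ratio for Bernoulli values from $q^{1-o(1)}$ to $\Theta(\sqrt q)$.

Our second result shows what happens for more general values. Define $\alpha_\delta(q,V)$ in the same way for independent values in $\{0\}\cup[1,V]$.

\begin{theorem}\label{thm:weights}
Let $q$ be sufficiently large and let $V\ge1$. If $0<\delta\le1/2$, then
\[
\alpha_\delta(q,V)=O\left(\min\left\{q,\sqrt{q\log(1/\delta)\log(2V)}\right\}\right).
\]
If $0\le\delta\le q^{-2}$, then even for partition matroids,
\[
\alpha_\delta(q,V)=\Omega\left(\min\left\{q,\sqrt{q\log(2V)}\right\}\big/\log q\right).
\]
\end{theorem}

\subsection{Context and Technical Highlights}

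Theorem~\ref{thm:main} gives the exponent $1/2$ a meaning that does not depend on any construction. After~\cite{SVW,FPT}, one might regard $\sqrt q$ as an artifact of a wasteful representation. It is in fact the largest ratio for Bernoulli values that can withstand inverse-polynomial noise. The theorem also bears on the suggestion in~\cite{SVW} that the clique system may be the hardest instance. Under noise in the range of part (b), a suitable representation of it is the hardest Bernoulli instance up to a constant factor, even among non-partition matroids.

The main difficulty is part (a), since it concerns every instance. Our proof asks, for each element, how much more often it is available to the prophet than it is chosen. Where this ratio is moderate, the gambler does well under any downward-closed constraint. Where it is huge, she can afford to take an element only when it has been released from every matroid that blocks it. She can then tolerate many conflicts per element, whereas the usual $O(q)$ algorithms keep the expected number of conflicts bounded.

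The conclusion does not depend on the noise only removing constraints. Section~\ref{sec:recolor} proves Theorem~\ref{thm:main} for partition matroids and $\delta\le1/(2q)$ when a perturbed element moves to a uniformly random part, which can also create conflicts.

\subsection{Related Work}

Prophet inequalities go back to Krengel and Sucheston~\cite{KS}. Feldman, Svensson and Zenklusen~\cite{FSZ} obtain the ratio $e(q+1)$ for $q$ matroids, and we use their contention resolution scheme. Correa et al.~\cite{CCFPW} obtain $q+1$ for partition matroids. The clique system is due to Babaioff, Immorlica and Kleinberg~\cite{BIK}. Alon and Alweiss~\cite{AA} study its product dimension through covering families.

The closest earlier works are~\cite{SVW} and~\cite{FPT}. The latter also proves a lower bound of $\Omega(q/\log q)$ with values in an exponentially large range, building on Rubinstein and Singla~\cite{RS}. Our lower bound in Theorem~\ref{thm:weights} inserts clique systems into the layered construction of~\cite{FPT}. Zhang~\cite{Zhang} similarly combines layers and cliques for general downward-closed constraints.

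For Bernoulli values and arbitrary downward-closed constraints, Rubinstein~\cite{Rub} proved a ratio of $O(\log n)$, which Zhang~\cite{Zhang} improved to $O(\log n/\log\log n)$. Lemma~\ref{lem:scarce} uses Zhang's recurrence for the exponential moment of the optimum, in a form that does not depend on $n$.

Smoothed analysis was introduced by Spielman and Teng~\cite{ST} and applied to online algorithms in~\cite{BLMSV}. Prophet inequalities with perturbed values or noisy observations appear in~\cite{ISW,KP}. Here the values are exact and the constraints are perturbed.

\subsection{Summary and Roadmap}

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:connect} reduces the lower bounds in Theorem~\ref{thm:main} to a version of product dimension with multiplicities. Section~\ref{sec:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:ext} proves Theorem~\ref{thm:weights} and treats the second noise model. Section~\ref{sec:conclusion} lists open problems.

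\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Notation.} We write $[n]=\{1,\dots,n\}$, $A+u=A\cup\{u\}$, and $x(U)=\sum_{u\in U}x_u$. An element is \emph{active} if its value is positive. For $\delta>0$ we put $L=\ln(1/\delta)$ and $c=L/\ln q$.

\paragraph{Refresher on Matroids.} We identify a matroid $M$ with its family of independent sets. Its polytope $P(M)$ is the convex hull of their indicator vectors. A partition matroid divides the ground set into parts and allows at most one element from each part. For a vector $y$, let $R(y)$ be the random set that contains each $j$ independently with probability $y_j$.

\subsection{Product Dimension with Multiplicities}

\begin{definition}
Consider the graph consisting of $N$ disjoint cliques of size $g$. Let $\PD_\lambda(g,N)$ be the least length of a list of proper colorings in which any two vertices from different cliques get the same color at least $\lambda$ times. The product dimension is $\PD(g,N)=\PD_1(g,N)$.
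\end{definition}

We view each coloring as a partition matroid whose parts are the color classes. The intersection of these matroids consists of the subsets of the cliques.

For an abelian group $G$, a family in $G^\ell$ is \emph{covering} if the difference of any two distinct members contains every element of $G$ as a coordinate. The following observation is stated in~\cite{AA} for cyclic groups.

\begin{observation}\label{obs:cover}
If there is a covering family of size $N$ in $G^\ell$, then $\PD(|G|,N)\le\ell$. In particular, $\PD(p,p)\le p$ for prime $p$.
\end{observation}
\begin{proof}
Name the vertices $(v,a)$, with $v$ in the family and $a\in G$. The $i$-th coloring gives $(v,a)$ the color $v_i+a$. It is proper, and it gives $(v,a)$ and $(v',a')$ the same color when $v_i-v'_i=a'-a$. For the last claim, use the vectors $(az)_{z\in\F_p}$ with $a\in\F_p$.
\end{proof}

\subsection{Smoothed Prophet Inequalities}

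An instance consists of matroids $M_1,\dots,M_q$ on $[n]$ and independent values $X_1,\dots,X_n$, which arrive in this order. Each element $j$ has a \emph{release set} $W_j\subseteq[q]$. The events $i\in W_j$ have probability $\delta$, and are independent of one another and of the values. A set $S$ is \emph{feasible} if
\[
\{j\in S: i\notin W_j\}\in M_i\qquad\text{for all }i\in[q].
\]
For each $i$, this condition defines a matroid: the direct sum of a restriction of $M_i$ and a free matroid.

\begin{definition}
Let $\OPT$ be the expected maximum value of a feasible set. Let $\ALG$ be the expected reward of the best gambler who is told all release sets in advance. Both expectations are over the noise and the values. The \emph{smoothed ratio} is $\OPT/\ALG$. Its supremum over instances with $\OPT>0$ and values in $\{0\}\cup[1,V]$ is $\alpha_\delta(q,V)$, and $\alpha_\delta(q)=\alpha_\delta(q,1)$.
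\end{definition}

The gamblers we construct only need to see $W_j$ when $j$ arrives.

\section{Connecting Smoothed Prophet Inequalities to $\PD_\lambda$}\label{sec:connect}

We use the following results from earlier work.

\begin{theorem}\label{thm:known}
\leavevmode
\begin{enumerate}
\item[(i)] \textup{\cite[Theorem 1.8]{FSZ}} Let $M$ be a loopless matroid, $b\in[0,1]$ and $y\in b\cdot P(M)$. There is a nonempty downward-closed family $\mathcal F\subseteq M$ such that every element $j$ satisfies
\[
\Pr\bigl[I+j\in\mathcal F\text{ for all }I\in\mathcal F\text{ with }I\subseteq R(y)\bigr]\ge1-b.
\]
\item[(ii)] \textup{\cite[Corollary 1.14]{FSZ}} Every intersection of $q$ matroids admits a prophet inequality with ratio $e(q+1)$.
\item[(iii)] \textup{\cite[Theorem 4 and Section 4.4]{FPT}} For all sufficiently large integers $g$, we have $\PD(g,g^g)\le g\cdot e^{O(\sqrt{\log g})}$.
\end{enumerate}
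\end{theorem}

The argument of~\cite{KW} survives noise if every conflict is enforced often enough.

\begin{proposition}\label{prop:clique}
Let $0<\delta\le1/2$, $2\le g\le q$ and $\lambda=\lceil12g/c\rceil$. If $\PD_\lambda(g,g^g)\le q$, then some instance with $q$ partition matroids and i.i.d.\ Bernoulli values has smoothed ratio at least $g/5$ in every arrival order.
\end{proposition}
\begin{proof}
Take the matroids given by the colorings, repeating some to get exactly $q$. Make each vertex active with probability $1/g$. Some clique is entirely active with probability at least $1-1/e$, and cliques remain feasible after the noise. Hence $\OPT\ge(1-1/e)g$.

Two vertices from different cliques conflict in at least $\lambda$ matroids. Each of these conflicts is removed independently with probability $2\delta-\delta^2$, which is at most $\delta^{1/3}$ for $\delta\le1/2$. So the probability that some such pair becomes feasible is at most
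\[
g^{2g+2}\delta^{\lambda/3}\le g^{2g+2}q^{-4g}\le g^{-g}.
\]
The sum of all values has mean $g^g$ and is independent of the noise, so this event contributes at most $1$ to $\ALG$. Outside it, the gambler's first choice confines her to one clique. That choice is worth at most $1$, and the unseen part of the clique has expected value at most $1$. Thus $\ALG\le3$.
\end{proof}

Multiplicity can be obtained by concatenation with an error-correcting code.

\begin{lemma}\label{lem:concat}
For every integer $r\ge4$, we have $\PD_\lambda(g,N)\le2(\lambda+\lceil\log_rN\rceil)\cdot\PD(g,r)$.
\end{lemma}
\begin{proof}
Let $m=2(\lambda+\lceil\log_rN\rceil)$. A Hamming ball of radius $\lambda-1$ in $[r]^m$ has at most $2^mr^\lambda\le r^{m/2+\lambda}\le r^m/N$ words. We can therefore greedily label the cliques by $N$ words at pairwise distance at least $\lambda$. For each of the $m$ positions, identify the cliques that have the same symbol there, and apply the $\PD(g,r)$ colorings for $r$ cliques. Two vertices from different cliques get the same color at least once for each position where their labels differ.
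\end{proof}

\section{Proof of Main Result}\label{sec:main}

\subsection{Overview of the Proof}

\subsubsection{Where the Square Root Comes From}

Suppose that the clique system is written with $q$ colorings that use $g$ colors each, and that the gambler holds one vertex. A vertex of another clique conflicts with it in $q/g$ matroids on average, and is released from that many given matroids with probability $\delta^{q/g}$. There are $g^g$ cliques. So we expect her to find a way out of her clique unless $qL/g$ is at least about $g\ln g$. This suggests the limit $g\approx\sqrt{cq}$.

\subsubsection{Handling Every Instance}

A general instance has no cliques, so we need a substitute for the number $g^g$. Call an outcome of an element \emph{scarce} if, when it occurs, the prophet takes it with probability more than $e^{-h}$. Call it \emph{abundant} otherwise.

On scarce outcomes, a potential function argument loses a factor $O(h/\log h)$. On abundant outcomes, the gambler can ignore all but an $e^{-h}$ fraction of the occurrences and still keep up with the prophet. She can therefore demand release from any $h/L$ matroids of her choice. If she accepts at $b$ times the prophet's rate, an element is blocked in about $bq$ matroids, so she can take $b\approx h/(qL)$. Balancing $h/\log h$ against $qL/h$ gives $\sqrt{cq}$.

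\subsection{Two Key Theorems}

The upper bounds come from the following trade-off.

\begin{theorem}\label{thm:key}
Let $0<\delta\le1/2$, $V\ge1$ and $K=1+\lfloor\log_2V\rfloor$. For every $h\ge3$,
\[
\alpha_\delta(q,V)\le\frac{12Kh}{\ln h}+\frac{8qL}{h}+4.
\]
\end{theorem}

To match it within a constant factor as $c$ grows, we need $\PD(g,g^{c})=O(g)$. The bounds in~\cite{AA,SVW,FPT} lose a growing factor here, so we prove the following.

\begin{theorem}\label{thm:family}
For every prime $p\ge4^{14}$, there is an integer $t\ge p^{1/28}$ with $\PD(p^2,p^t)\le20p^2$.
\end{theorem}

We first deduce the main result from these two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Apply Theorem~\ref{thm:key} with $K=1$ and $h=\sqrt{qL\ln q}$. For large $q$ we have $h\ge\sqrt q$, so $\alpha_\delta(q)\le32\sqrt{cq}+4$. The additive constant is absorbed because $c\ge1/\log_2q$.

(b) Here $1/\log_2q\le c\le q^{1/140}$. Let $\varepsilon>0$ be a small absolute constant. By Bertrand's postulate, there is a prime $p$ such that $g=p^2$ lies between $\varepsilon\sqrt{cq}/4$ and $\varepsilon\sqrt{cq}$. For large $q$ we have $p\ge q^{1/5}$, so Theorem~\ref{thm:family} gives $t\ge q^{1/140}\ge c$. With $r=p^t$ we have $\log_r(g^g)=2g/t\le2g/c$. For $\lambda=\lceil12g/c\rceil$, Lemma~\ref{lem:concat} now gives
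\[
\PD_\lambda(g,g^g)\le2\left(\frac{14g}{c}+2\right)\cdot20g\le560\varepsilon^2q+o(q)\le q.
\]
Apply Proposition~\ref{prop:clique}.

(c) Here $c\le q$. Let $g=\lfloor\sqrt{cq}\,e^{-C\sqrt{\ln q}}\rfloor$ for a large absolute constant $C$, and let $\lambda=\lceil12g/c\rceil$. Both $g$ and $g^2/c$ are at most $qe^{-C\sqrt{\ln q}}$. Repeating each coloring from Theorem~\ref{thm:known}(iii) $\lambda$ times gives
\[
\PD_\lambda(g,g^g)\le(12g^2/c+g)\,e^{O(\sqrt{\log q})}\le q.
\]
Apply Proposition~\ref{prop:clique} again.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:key}}

Fix an instance. An active element $j$ has \emph{type} $u=(j,W,k)$ if $W_j=W$ and $2^k\le X_j<2^{k+1}$. We call $k\in\{0,\dots,K-1\}$ its \emph{class}, and put $v_u=2^k$. Inactive elements have no type. The types of different elements are independent, and the feasibility of a set of active elements depends only on their types. We can therefore speak of feasible sets of types.

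Fix a rule by which the prophet chooses an optimal set of active elements. Let $\mu_u$ be the probability that type $u$ occurs. Let $x_u$ be the probability that it occurs and is chosen. Then
\begin{equation}\label{eq:opt}
\OPT\le2\sum_uv_ux_u.
\end{equation}
Call $u$ \emph{scarce} if $x_u>e^{-h}\mu_u$, and \emph{abundant} otherwise.

The first lemma uses only independence and downward closure.

\begin{lemma}\label{lem:scarce}
Let $U$ be any set of scarce types. Some gambler accepts only types in $U$, and accepts at least $\frac{\ln h}{6h}\,x(U)$ elements in expectation.
\end{lemma}
\begin{proof}
Let $U_j$ be the set of types of $j$ that lie in $U$. Let $A$ be a feasible set of types of elements before $j$. Let $Z_j(A)$ be the largest number of elements among $j,\dots,n$ whose realized types lie in $U$ and can together be added to $A$. Define
\[
\Phi_j(A)=\E\bigl[h^{Z_j(A)}\bigr],
\]
and put $\Phi_j(A)=0$ for infeasible $A$. For feasible $A$ we have $\Phi_j(A)\ge1$ and $\Phi_{n+1}(A)=1$. Also $\E[Z_1(\emptyset)]\ge x(U)$, so Jensen's inequality gives $\ln\Phi_1(\emptyset)\ge x(U)\ln h$.

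If $j$ has a type $u\in U_j$ with $A+u$ feasible, then $Z_j(A)=\max\{Z_{j+1}(A),1+Z_{j+1}(A+u)\}$. Otherwise $Z_j(A)=Z_{j+1}(A)$. Bounding the larger of two powers of $h$ by their sum, and using independence, we get
\begin{equation}\label{eq:rec}
\Phi_j(A)\le\Phi_{j+1}(A)\Bigl(1+h\sum_{u\in U_j}\mu_u\rho_u\Bigr),
\qquad\text{where }\rho_u=\frac{\Phi_{j+1}(A+u)}{\Phi_{j+1}(A)}.
\end{equation}
Downward closure gives $\rho_u\le1$.

When the gambler holds $A$, she accepts a type $u\in U_j$ exactly if $\rho_u\ge e^{-2h}$. This keeps her set feasible. Let $a_j$ be the probability that she accepts $j$, conditioned on the past. By~\eqref{eq:rec},
\[
\ln\Phi_j(A)-\ln\Phi_{j+1}(A)\le ha_j+he^{-2h}\mu(U_j).
\]
If she accepts $u$, replacing $A$ by $A+u$ lowers $\ln\Phi_{j+1}$ by at most a further $2h$. Let $m=\E[\sum_ja_j]$ be the expected number of accepted elements. Summing over $j$ and taking expectations gives
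\[
x(U)\ln h\le3hm+he^{-2h}\mu(U)\le3hm+he^{-h}x(U),
\]
where the last step uses scarcity. Since $he^{-h}\le\frac12\ln h$ for $h\ge3$, the lemma follows.
\end{proof}

The second lemma uses the noise.

\begin{lemma}\label{lem:abundant}
Let $\tau=h/L$ and $b=\min\{1,\tau/(2q)\}$. Some gambler has expected reward at least $\frac b2\sum_{u\textup{ abundant}}v_ux_u$.
\end{lemma}
\begin{proof}
Within this proof, set $x_u=0$ for scarce $u$. Then $x_u\le e^{-h}\mu_u$ for all $u$. For each matroid $i$, define a vector $y^i$ by
\[
y^i_j=b\sum_k\ \sum_{W\not\ni i}x_{(j,W,k)}.
\]
Consider the elements of the prophet's set that have abundant types and are not released from $M_i$. They form an independent set of $M_i$, and its vector of marginals is $y^i/b$. Hence $y^i\in b\cdot P(M_i)$, and the support $E_i$ of $y^i$ contains no loop. Apply Theorem~\ref{thm:known}(i) to the restriction of $M_i$ to $E_i$, and let $\mathcal F_i$ be the resulting family.

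\medskip\noindent\emph{The strategy.}
Let $A_i$ be the set of accepted elements that are not released from $M_i$. The gambler maintains $A_i\in\mathcal F_i$ for every $i$. Just before $j$ arrives, she computes the set of blocking matroids
\[
B_j=\{i: j\in E_i\text{ and }A_i+j\notin\mathcal F_i\}.
\]
This set is independent of the type of $j$. If $|B_j|>\tau$, she rejects $j$. Otherwise she moves the prophet's marginals onto types that are released from all of $B_j$, by setting
\[
z_{(j,W',k)}=\sum_{W:\ W\cup B_j=W'}x_{(j,W,k)}.
\]
If $j$ has type $u$, she accepts it with probability $bz_u/\mu_u$.

\medskip\noindent\emph{This is a probability.}
Let $u=(j,W',k)$. We have $z_u=0$ unless $B_j\subseteq W'$. In that case, independence of the releases gives
\[
z_u\le e^{-h}\sum_{W:\ W\cup B_j=W'}\mu_{(j,W,k)}
=e^{-h}\delta^{-|B_j|}\mu_u\le e^{-h+L\tau}\mu_u=\mu_u.
\]

\medskip\noindent\emph{The strategy is feasible.}
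Suppose that she accepts $(j,W',k)$, and let $i\notin W'$. Some $W$ with $W\cup B_j=W'$ has $x_{(j,W,k)}>0$. Since $i\notin W$, we get $j\in E_i$. Since also $i\notin B_j$, we get $A_i+j\in\mathcal F_i$.

\medskip\noindent\emph{Few matroids block.}
Fix $i$. Passing from $x$ to $z$ only enlarges release sets. So, conditioned on any past, element $j$ joins $A_i$ with probability at most $y^i_j$. Going through the elements in order, we can therefore couple the run with $R(y^i)$ so that $A_i\subseteq R(y^i)$ throughout. If $i\in B_j$, then the current set $A_i$ shows that the event in Theorem~\ref{thm:known}(i) fails for $j$. Thus $\Pr[i\in B_j]\le b$, and $\E|B_j|\le qb\le\tau/2$.

By Markov's inequality, $|B_j|\le\tau$ with probability at least $1/2$. Conditioned on any such past, she accepts $j$ in class $k$ with probability exactly $b\sum_Wx_{(j,W,k)}$. Multiplying by $2^k$ and summing over $j$ and $k$ proves the lemma.
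\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Apply Lemma~\ref{lem:scarce} separately to the scarce types of each of the $K$ classes, and apply Lemma~\ref{lem:abundant}. This gives
\[
\sum_{u\text{ scarce}}v_ux_u\le\frac{6Kh}{\ln h}\,\ALG,
\qquad
\sum_{u\text{ abundant}}v_ux_u\le\Bigl(2+\frac{4qL}{h}\Bigr)\ALG.
\]
Add the two inequalities and use~\eqref{eq:opt}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:family}}

An \emph{$(s,t)$-system} is a list of pairs $(\phi,\psi)$ of linear forms on a $t$-dimensional space over $\F_p$ with the following property. For every nonzero vector $f$ and every integer $0\le y<s$, some pair satisfies
\[
\psi(f)\ne0\qquad\text{and}\qquad\phi(f)=y\,\psi(f).
\]
Replacing each $\phi$ by $\phi+y'\psi$ \emph{shifts} the interval of targets $y$ by $y'$.

The next lemma nearly squares $t$ while adding few pairs per target. The idea is that if a polynomial vanishes on a line, then its Taylor coefficients at a suitable point reveal that line. The same coefficients serve all lines through the point. We use the point--line grid of Elekes~\cite{Elekes}.

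\begin{lemma}\label{lem:step}
If $t<p$ and there is an $(s,t)$-system with at most $\kappa s$ pairs, then there is an $(st^7,\,t(t+1)/2)$-system with at most $(\kappa+2/t)st^7$ pairs.
\end{lemma}
\begin{proof}
Use the space of polynomials $f(X,Y)$ of total degree less than $t$. Write a target as
\[
y=y_0+s(a+t^3b),\qquad0\le y_0<s,\quad0\le a<t^3,\quad0\le b<t^4.
\]
The restriction $f(X,aX+b)$ depends linearly on $f$ and lies in a space of dimension $t$. For each $(a,b)$, apply the given system to this restriction, shifted by $s(a+t^3b)$. This uses at most $\kappa st^7$ pairs, and handles $f$ and $y$ whenever the restriction is nonzero.

Suppose that $f\ne0$ and the restriction is zero. Then $f=(Y-aX-b)^m\tilde f$, where $1\le m<t$ and $\tilde f(X,aX+b)$ is a nonzero polynomial of degree less than $t$. Choose an integer $0\le\xi<t$ such that $\tilde f(\xi,\eta)\ne0$, where $\eta=a\xi+b$. As an integer, $0\le\eta<2t^4$.

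Let $\psi(f)$ and $\psi'(f)$ be the coefficients of $Y^m$ and $XY^{m-1}$ in $f(X+\xi,Y+\eta)$. Define the linear forms
\[
\phi_1=-\psi'/m,\qquad\phi_2=\eta\psi-\xi\phi_1,\qquad\phi=y_0\psi+s(\phi_1+t^3\phi_2).
\]
The degree-$m$ part of $f(X+\xi,Y+\eta)$ is $\tilde f(\xi,\eta)(Y-aX)^m$. Hence $\psi(f)\ne0$, $\phi_1(f)=a\psi(f)$ and $\phi_2(f)=b\psi(f)$. It follows that $\phi(f)=y\psi(f)$.

The pair $(\phi,\psi)$ depends only on $(y_0,m,\xi,\eta)$. Including all such pairs adds at most $s\cdot t\cdot t\cdot2t^4=2st^6$ to the list.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Taking $\phi=0$ with each coordinate form as $\psi$ gives a $(1,4)$-system with four pairs. Starting from $s_0=1$ and $t_0=4$, define $s_{m+1}=s_mt_m^7$ and $t_{m+1}=t_m(t_m+1)/2$. We have
\[
2t_m\le t_m^{3/2}\le t_{m+1}\le t_m^2.
\]
So $\sum_m2/t_m\le1$, and induction gives $s_m\le t_m^{14}$.

Take the last $m$ with $t_m^{14}\le p$, and write $s=s_m$ and $t=t_m$. Then $s\le p$ and $t\ge p^{1/28}$. Iterating Lemma~\ref{lem:step} gives an $(s,t)$-system with at most $5s$ pairs. Taking $\lceil p/s\rceil$ shifts of it gives a $(p,t)$-system with at most $10p$ pairs.

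Map $f\in\F_p^t$ to the vector over $G=\F_p^2$ whose coordinates are
\[
(\gamma\psi(f),\gamma\phi(f))\qquad\text{and}\qquad(\gamma\phi(f),\gamma\psi(f)),
\]
for all pairs $(\phi,\psi)$ and all $\gamma\in\F_p$. Its length is at most $20p^2$. If $f\ne0$, the coordinates of the first kind include zero and every element of $G$ with nonzero first entry. Those of the second kind include the remaining elements. The map is linear, so its image is a covering family of size $p^t$. Apply Observation~\ref{obs:cover}.
\end{proof}

\subsection{Limitations of Our Approach}

Our strategies use the prophet's marginals and the potentials $\Phi_j$, and we make no claim about running time. The guarantee compares expectations over the noise, and need not hold for each outcome of it. When $\delta$ is below the range of Theorem~\ref{thm:main}(b), we do not determine the ratio up to a constant factor.

\section{General Values and a Second Noise Model}\label{sec:ext}

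\subsection{Proof of Theorem~\ref{thm:weights}}

The lower bound rests on the following construction.

\begin{proposition}\label{prop:layers}
Let $q\ge2$ and $0\le\delta\le q^{-2}$. Let $g\ge5$ be a prime and $K\ge1$ an integer with $100Kg^2\ln q\le q$. Some instance with $q$ partition matroids and values in $\{0,1,q,\dots,q^{K-1}\}$ has smoothed ratio at least $Kg/48$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:weights} assuming Proposition~\ref{prop:layers}]
Theorem~\ref{thm:known}(ii) applies to every outcome of the noise, so $\alpha_\delta(q,V)=O(q)$. Let $K=1+\lfloor\log_2V\rfloor$. If $K\le qL/9$, then Theorem~\ref{thm:key} with $h=\sqrt{qL/K}$ gives the bound $O(\sqrt{qLK})$. Otherwise $q=O(\sqrt{qLK})$ already.

For the lower bound, take instead
\[
K=\min\left\{1+\lfloor\log_qV\rfloor,\ \lfloor q/(10^4\ln q)\rfloor\right\}.
\]
Then $g_0=\sqrt{q/(100K\ln q)}$ is at least $10$. Choose a prime $g\in[g_0/2,g_0]$. Proposition~\ref{prop:layers} gives the ratio $\Omega(\sqrt{qK/\ln q})$, which implies the stated bound.
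\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layers}]
\emph{The instance.}
Level $k\in[K]$ has $N_k=q^{K-k}$ \emph{gadgets}. Each gadget has $g^g$ cliques, and the vertices of each clique are numbered $1,\dots,g$. The \emph{slot} of a vertex is its gadget together with its number, so level $k$ has $gN_k$ slots. For each $k$ there are $w=\lceil32g^2\ln q\rceil$ partition matroids, called \emph{pool $k$}. Each of them has a part for every slot of level $k$.

An element of level $k$ is a vertex of that level together with an \emph{address}. The address names one slot in each matroid of pools $1,\dots,k-1$, and the element lies in the corresponding parts. In each matroid of pool $k$, it lies in the part of its own slot. In the later pools it forms a part by itself.

We also use \emph{lock} matroids. By Observation~\ref{obs:cover} and Lemma~\ref{lem:concat}, $\PD_{4g}(g,g^g)\le10g^2$. Each of these colorings gives a lock matroid, which groups the elements by their gadget and the color of their vertex. Since $Kw\le q/3$ and $10g^2\le q/2$, we have at most $q$ matroids. Add free matroids to get exactly $q$.

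Let $T_k$ be the number of addresses at level $k$. An element of that level has value $q^{k-1}$ with probability $1/(gT_k)$, and value zero otherwise. The levels arrive in increasing order, one gadget at a time.

We measure rewards in units of $gq^{K-1}$, so an active element of level $k$ is worth $1/(gN_k)$. The expected total value of all elements is then $Kg^{g-1}\le q^g$.

\medskip\noindent\emph{The prophet.}
Call a vertex active if one of its elements is. This has probability at least $1-e^{-1/g}\ge\frac1g(1-\frac1{2g})$. A clique is thus entirely active with probability at least $g^{-g}/2$, and a gadget has such a clique with probability at least $1-e^{-1/2}>1/3$.

Choose the first such clique in each gadget that has one. For each of its vertices, choose a uniformly random active element. Conditioned on the chosen vertices, the addresses of these elements are independent and uniform, by symmetry.

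Discard a chosen element if, for some $k$, it shares a part in pool $k$ with another chosen element whose level exceeds $k$. At most $gN_k/(q-1)$ chosen elements have level exceeding $k$. So an element is discarded with probability at most $Kw/(q-1)\le1/2$. The remaining elements are feasible, since they have distinct slots and use one clique per gadget. Releases preserve feasibility, so $\OPT\ge K/6$.

\medskip\noindent\emph{The gambler.}
Call an element \emph{good} if it is released from fewer than $2g$ matroids. An element fails to be good with probability at most $(q\delta)^{2g}\le q^{-2g}$. Such elements have expected total value at most $q^{-g}\le1/g$. At this cost, we may assume that the gambler accepts only good active elements. Fix the noise, and let $F_k$ be her reward from level $k$.

We first show that no level yields much. Consider two elements of one gadget whose vertices are equal or lie in different cliques. They share a part in at least $4g$ lock matroids, so they still conflict if both are good. Her elements in a gadget therefore lie in one clique and have distinct slots.

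After her first acceptance in a gadget, she can only add unseen active elements of that clique. So $gN_kF_k$ is stochastically dominated by $N_k+Y_k$, where $Y_k$ is binomial with $gT_kN_k$ trials and mean $N_k$. Since $(Y_k-2N_k)_+\le(Y_k-N_k)^2/N_k$, we have $\E(Y_k-2N_k)_+\le1$. Hence
\begin{equation}\label{eq:max}
\E\Bigl[\max_kF_k\Bigr]\le\frac3g+\sum_k\frac1{gN_k}\le\frac5g.
\end{equation}

Next, call level $k$ \emph{late} if $F_1+\dots+F_{k-1}\ge1/g$. Condition on a past that makes it late. An accepted element occupies the part of its slot, without being released, in at least $w-2g\ge w/2$ matroids of its own pool. The number of occupied parts named by a uniformly random level-$k$ address is therefore a sum of independent indicators with mean at least
\[
\frac w2(F_1+\dots+F_{k-1})\ge16g\ln q.
\]
By the Chernoff bound, this number is below $2g$ with probability at most $q^{-2g}$. A good element can be accepted only if its address has this property. The values at level $k$ are independent of the past, so all late levels together yield at most $q^{-2g}q^g\le1/g$ in expectation.

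The levels that are not late yield at most $1/g+\max_kF_k$. Adding these contributions and using~\eqref{eq:max}, we get $\ALG\le8/g$.
\end{proof}

\subsection{Recoloring Noise}\label{sec:recolor}

Suppose that all matroids are partition matroids. Under \emph{recoloring noise}, for each element and each matroid, independently with probability $\delta$, the element moves to a uniformly random part of that matroid.

\begin{theorem}
For partition matroids, Bernoulli values and $0<\delta\le1/(2q)$, all three parts of Theorem~\ref{thm:main} also hold under recoloring noise.
\end{theorem}
\begin{proof}
For the lower bounds, repeat the proof of Proposition~\ref{prop:clique}. A conflict survives if neither element is recolored in that matroid, so the bound on the gambler is unchanged. The prophet takes the untouched elements of an entirely active clique. Each element is untouched with probability at least $1-q\delta\ge1/2$, so the ratio is at least $g/10$.

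For the upper bound, let the type of an active element record its parts after the noise. Lemma~\ref{lem:scarce} holds with the same proof. Let $U$ be the set of abundant types, and put $\gamma=\delta/(2q)$ and $\tau=h/\ln(1/\gamma)$. Let $A$ be the final set of the greedy gambler, who accepts every active element that she can. Let $a_j$ be the probability that she accepts $j$, conditioned on the past. We claim that every run satisfies
\begin{equation}\label{eq:greedy}
x(U)\le2|A|+\frac{q|A|}{\tau}+3\sum_ja_j.
\end{equation}

Let $m$ be the least number of parts in any of the matroids. Then $x(U)\le m$, so~\eqref{eq:greedy} holds if $|A|\ge m/2$. Suppose that $|A|<m/2$. Given the past, element $j$ lands in an unoccupied part of $M_i$ with some probability $f_i\ge\delta/2$, independently over $i$. If $C$ is the number of matroids in which it lands in an occupied part, then
\[
\Pr[C\le\tau]\le\gamma^{-\tau}\E[\gamma^C]\le e^h\prod_i(f_i+\gamma)\le e^h(1+1/q)^q\prod_if_i\le3e^h\Pr[C=0].
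\]
So the abundant types of $j$ that meet at most $\tau$ occupied parts have total $x$-mass at most $3a_j$. On the other hand, each part carries $x$-mass at most $1$, and only $q|A|$ parts are ever occupied. The types that meet more than $\tau$ occupied parts thus have total mass at most $q|A|/\tau$. This proves~\eqref{eq:greedy}.

Taking expectations gives $x(U)\le(5+q/\tau)\E|A|$. Since $\ln(1/\gamma)\le2L$, the smoothed ratio is at most $6h/\ln h+5+2qL/h$. Take $h=\sqrt{qL\ln q}$ as before.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For Bernoulli values and inverse-polynomial noise, the smoothed prophet inequality for $q$ matroids has ratio $\Theta(\sqrt q)$. A smoothed ratio of $q^{1/2+\varepsilon}$ requires $\log(1/\delta)\log(2V)=\Omega(q^{2\varepsilon})$. We leave three questions open.
\begin{itemize}
\item Can the guarantee of Theorem~\ref{thm:main}(a), measured against the optimal online reward or a polynomial-time offline algorithm, be made computationally efficient on natural classes of instances?
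\item How do $\delta$ and $V$ interact? Our upper bound contains the product $\log(1/\delta)\log(2V)$, while our lower bounds treat the two factors separately. Is their sum the right parameter, up to lower-order factors?
\item Does $\alpha_\delta(q)=\Theta(\sqrt{cq})$ hold for all $c$ up to $q/\log^2q$? This would give a lower bound of $\Omega(q/\log q)$ for Bernoulli values. The i.i.d.\ case of that bound is posed in~\cite{FPT}.
\end{itemize}

\end{document}
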